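# Same Variance, Heavier Tails: Limits on Rescheduling Progressive Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive validation withholds from training, on average, about half of its $s$ test examples. Blum, Kalai and Langford showed that it nevertheless keeps two guarantees of a hold-out of size $s$: the variance and the Hoeffding bounds. We ask how far these extend to other fixed *schedules* that test each example once. The variance guarantee holds for all learners exactly when no two test examples train each other. So one half is optimal, and every tournament attains it.

The Hoeffding bounds do not extend in this way, even with $s^\epsilon$ in place of $s$. For all large odd $s$ we construct a regular tournament on which a learner with true error $1/2$ gets a perfect score with probability $2^{-s^{o(1)}}$. This learner ignores example order, but its training lists contain repeated examples. Without repeats, an order-sensitive learner is off by $\lambda/\sqrt s$ with probability $2^{-\lambda^{o(1)}}$, for any prescribed large $\lambda$ up to a small constant times $\sqrt s$. The proofs use a fooling-set matrix of rank $s^{o(1)}$ modulo a prime power. Over any field, such a matrix must have rank at least $\sqrt s$.

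## 1 INTRODUCTION

An example that is used to test a hypothesis should not be used to train it. An error estimate therefore has a price, the number of examples withheld from training, and we would like to know what a given price can buy.

The *hold-out* withholds all $s$ test examples. *Progressive validation* [2] trains the $i$th hypothesis on the test examples that precede the $i$th, tests it on the $i$th, and predicts with a randomly chosen hypothesis. Its average price is $(s+1)/2$. Blum, Kalai and Langford prove that its estimate obeys the Hoeffding bounds of the hold-out [2, Theorem 4]. They also prove that its mean squared discrepancy is at most that of $s$ fresh test examples [2, Theorem 5], and remark that their argument for this does not carry over to higher moments.

A *schedule* is any fixed choice of the examples that train each hypothesis. We first show that the variance guarantee belongs to exactly the *one-way* schedules, those in which no two test examples train each other (Theorem 1). The price $(s+1)/2$ is thus the lowest possible, but progressive validation is only one of many ways to pay it.

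A *balanced schedule* is a one-way schedule in which every hypothesis pays exactly $(s+1)/2$. This looks like an improvement on progressive validation, whose early hypotheses are undertrained. If expected error is convex in the training size, a balanced schedule without repeats has expected error at least as low, and it has the same variance guarantee. One might expect its tail bounds to be worse by at most a constant factor in the exponent.

Our main result is that they can lose every power of $s$. Write

$$L(x)=\exp\big((\ln x)^{2/3}(\ln\ln x)^{1/3}\big)=x^{o(1)}\qquad (x\ge16).$$

Throughout, $C$ is an absolute constant that may differ between statements. We give two examples, in both of which the labels are fair coin flips and every hypothesis has true error $1/2$.

* On a balanced schedule with repeated examples, a learner that only counts positive labels modulo a prime power makes no test mistakes with probability at least $2^{-L(s)^C}$ (Theorem 3).
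* For each integer $\lambda\ge16$ and odd $s>800\lambda^2$, there is a balanced schedule without repeats on which an order-sensitive learner underestimates its error by $\lambda/\sqrt s$ with probability at least $2^{-L(\lambda)^C}$ (Theorem 4).

So one-way schedules satisfy no general tail bound of the form $c_1\exp(-c_2(a^2s)^\epsilon)$ for a discrepancy of $a$.

Both examples come from a new answer to a question in linear algebra. A *fooling-set matrix* has a nonzero diagonal and, for each $i\ne j$, a zero at $(i,j)$ or at $(j,i)$. Over a field, such an $s\times s$ matrix has rank at least $\sqrt s$ [3], and this order is attained [5]. The known matrices give a perfect score with probability about $2^{-\sqrt s}$, and a change of field cannot improve the exponent. We show that modulo a prime power, the rank and the modulus can both be $s^{o(1)}$ (Theorem 2).

## 2 PRELIMINARY DEFINITIONS

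We use the model of [2]. Examples $x_1,\dots,x_n$ are drawn independently from a distribution $\mathcal D$ on $X$ and labelled by a target $f:X\to\{0,1\}$. A *learner* is a deterministic map from lists of labelled examples to hypotheses $h:X\to[0,1]$. The error of $h$ on $x$ is $e_h(x)=|h(x)-f(x)|$, and its *true error* is the mean of $e_h$ under $\mathcal D$.

The first $s$ examples are test examples, and any others are for training only. A *schedule* consists of lists of indices $T_1,\dots,T_s$, fixed before the data are drawn. The list $T_i$ contains every training-only index and does not contain $i$. The schedule is *simple* if no list repeats an index.

Hypothesis $h_i$ is trained on the examples listed in $T_i$. It has true error $\bar e_i$ and measured error $\hat e_i=e_{h_i}(x_i)$. Put

$$\hat e_S=\frac1s\sum_i\hat e_i,\qquad \bar e_S=\frac1s\sum_i\bar e_i,\qquad Y_i=\hat e_i-\bar e_i .$$

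Thus $\bar e_S$ is the true error of the *randomized hypothesis*, which picks a uniformly random $h_i$ for each prediction. The *discrepancy* is $|\hat e_S-\bar e_S|$.

The *digraph* of a schedule has vertices $1,\dots,s$ and an arc $i\to j$ when $j$ appears in $T_i$. Cycles are always directed. The schedule is *one-way* if it has no cycle of length two. It is *balanced* if its digraph is a regular tournament: each pair is joined by exactly one arc, and all out-degrees are $(s-1)/2$. Progressive validation is the transitive tournament.

In the *coin problem*, $X=\{0,1\}$, $\mathcal D$ is uniform and $f(x)=x$. A *guessing learner* always outputs the constant 0 or the constant 1. On the coin problem it has $\bar e_S=1/2$ for every data set.

## 3 VARIANCE ANALYSIS

The variance argument of [2] uses the order of the examples only to show that the $Y_i$ are uncorrelated. That property concerns two examples at a time.

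**Theorem 1** *Let $\hat e'_S$ be the measured error of the randomized hypothesis on $s$ fresh examples. A schedule satisfies*

$$E[(\hat e_S-\bar e_S)^2]\le E[(\hat e'_S-\bar e_S)^2]\tag{1}$$

*for every learning problem and learner if and only if it is one-way. Such a schedule withholds at least $(s+1)/2$ examples per hypothesis on average, with equality exactly for tournaments.*

**Proof.** Given the data, the variance of one fresh error of the randomized hypothesis is the average variance of the $e_{h_i}(x)$ plus the variance of $\bar e_i$ over a uniform $i$. So the right side of (1) is at least $s^{-2}\sum_iE[Y_i^2]$, with equality if the $\bar e_i$ always coincide.

Given all examples other than $x_i$, the variable $Y_i$ has mean zero. If $j\ne i$ and $i$ is absent from $T_j$, then $Y_j$ is a function of those examples, so $E[Y_iY_j]=0$. For a one-way schedule, the left side of (1) therefore equals $s^{-2}\sum_iE[Y_i^2]$.

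For the converse, take the coin problem. Let the learner output the constant equal to the fraction of positive labels in its list, or $1/2$ if the list is empty. Every $\bar e_i$ is $1/2$. Put $\xi_j=2x_j-1$, and let $c_{ij}$ be the fraction of the entries of $T_i$ that equal $j$ (zero for an empty list). Then

$$Y_i=-\tfrac12\,\xi_i\sum_jc_{ij}\xi_j,\qquad E[Y_iY_j]=\tfrac14c_{ij}c_{ji}\quad(i\ne j).$$

These covariances are nonnegative, and a cycle of length two makes one of them positive. In that case (1) fails.

Finally, the average number of examples withheld is $s$ minus the average out-degree. A one-way schedule has at most $\binom s2$ arcs, with equality exactly for tournaments. ∎

By Chebyshev's inequality, every one-way schedule satisfies

$$Pr[\,|\hat e_S-\bar e_S|\ge a\,]\le \frac1{4a^2s}.\tag{2}$$

## 4 TAIL ANALYSIS

Place three coins in a circle, and let each hypothesis copy the label of the coin to its left. This schedule is balanced, and the three errors are pairwise independent. Yet all three guesses are right whenever the coins agree. That has probability $1/4$, against $1/8$ for a hold-out, because the three equations $x_i+x_{i-1}\equiv0\pmod 2$ have rank only two.

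To magnify this effect we need $s$ equations of very low rank. The $i$th equation must determine $x_i$, and no two variables may each appear in the other's equation.

**Theorem 2** *For every $s\ge16$ there are a prime power $q$ and an $s\times s$ integer matrix $M$ such that:*

1. *$M_{ii}\not\equiv0\pmod q$ for all $i$;*
2. *for all $i\ne j$, either $M_{ij}\equiv0$ or $M_{ji}\equiv0\pmod q$;*
3. *$qr\le L(s)^C$, where $r$ is the rank of $M$ over the rationals.*

**Proof.** Fix a prime $p$. Let $N=p^2$, let $V=\{1,\dots,N\}^{N-1}$, and give $V$ any linear order. For $a,b\in V$, let $w=w(a,b)\in\{0,\dots,p^2-1\}$ be their Hamming distance. Call $a$ and $b$ *linked* if $w$ is a positive multiple of $p$. Define three integer matrices indexed by $V$:

$$A(a,b)=1-w^{p-1},\qquad B(a,b)=\prod_{k=1}^{p-1}(kp-w),\qquad U(a,b)=\begin{cases}1&\text{if $a,b$ are linked and $a<b$,}\\0&\text{otherwise.}\end{cases}$$

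The first two are versions of the polynomials of Frankl and Wilson [4]. With $\beta=p^{p-1}(p-1)!$, they behave as follows.

* If $a=b$, then $A(a,b)=1$ and $B(a,b)=\beta$.
* If $a,b$ are linked, then $A(a,b)\equiv1\pmod p$ and $B(a,b)=0$.
* Otherwise $A(a,b)\equiv0\pmod p$, by Fermat's little theorem.

Let $q=p^{(p-1)^2+1}$, so that $q$ divides $p\beta^{p-1}$ but does not divide $\beta^{p-1}$. Our matrix is indexed by $V^p$:

$$M=\beta^{p-1}A^{\otimes p}-\sum_{j=1}^{p}\beta^{p-j}\,B^{\otimes(j-1)}\otimes U\otimes A^{\otimes(p-j)}.\tag{3}$$

The first term is symmetric. The $j$th summand breaks the symmetry for pairs whose first linked coordinate is $j$, and the exact zeros of $B$ stop the later summands from interfering.

*Property 1.* Since $U$ has zero diagonal, every diagonal entry of $M$ is $\beta^{p-1}$.

*Property 2.* Let $u\ne v$ in $V^p$, and write $A_i,B_i,U_i$ for the entries at $(u_i,v_i)$. If no coordinate is linked, then every $U_i$ is zero and some $A_i$ is divisible by $p$. Hence $q$ divides $M(u,v)$.

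Otherwise let $j$ be the first linked coordinate. It is the same for $(u,v)$ and $(v,u)$. In (3), each summand with index $i<j$ vanishes because $U_i=0$, and each with index $i>j$ vanishes because $B_j=0$. So

$$M(u,v)=\Big[\beta^{p-1}\prod_{i\le j}A_i-\beta^{p-j}U_j\prod_{i<j}B_i\Big]\prod_{i>j}A_i .$$

There are two cases, and neither is affected by exchanging $u$ and $v$.

* Suppose $u_i=v_i$ for all $i<j$. Name the pair so that $u_j<v_j$. Then $U_j=1$ and the bracket is $\beta^{p-1}(A_j-1)$, a multiple of $q$.
* Suppose $u_i\ne v_i$ for some $i<j$. This coordinate is not linked, so $p$ divides $A_i$, and the first term of the bracket is a multiple of $q$. Name the pair so that $u_j>v_j$. Then $U_j=0$ and the second term vanishes.

*Property 3.* The matrix $w$ is a sum of $N-1$ matrices, each with $N$ distinct rows, so its rank is less than $N^2$. A polynomial of degree $d$, applied entrywise to a matrix of rank $k$, gives rank at most $1+k+\dots+k^d\le(k+1)^d$. Hence $A$ and $B$ have rank at most $N^{2p}$. The rank of $U$ is at most $|V|\le N^N$. Each term of (3) contains $U$ at most once, so

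$$r\le(p+1)\,N^N\,(N^{2p})^p\le N^{3N+1}.$$

Since $q\le N^{N/2}$, we get $qr\le N^{4N}=p^{8p^2}$. Meanwhile $M$ has $p^{2p(p^2-1)}\ge p^{p^3}$ rows.

Given a large $s$, put $z=(\ln s/\ln\ln s)^{1/3}$, and choose a prime $p\in[2z,4z]$ by Bertrand's postulate. Then $p^3\ln p\ge\ln s$ and $8p^2\ln p=O(\ln L(s))$. Any $s\times s$ principal submatrix of $M$ has all three properties. For bounded $s$, take the identity matrix and $q=2$, and enlarge $C$. ∎

Our examples are bits, so we must count solutions of $Mx\equiv0$ in $\{0,1\}^s$. The bound we need is due to Olson [13], and we include a short proof.

**Lemma 1** *Let $M$ be an integer matrix with $s$ columns and rank $r$, let $q$ be a power of a prime $p$, and let $x$ be uniform in $\{0,1\}^s$. Then $Pr[Mx\equiv0\pmod q]\ge2^{-r(q-1)}$.*

**Proof.** The rows of $M$ generate a lattice with a basis of $r$ integer vectors. It is enough that $q$ divide $v\cdot x$ for each basis vector $v$. Reduce the entries of $v$ to lie in $\{0,\dots,q-1\}$.

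For $x\in\{0,1\}^s$, the number $\binom{v\cdot x}{k}$ is the coefficient of $z^k$ in $\prod_j\big(1+x_j((1+z)^{v_j}-1)\big)$. It is therefore an integer polynomial in $x$ of degree at most $k$. By Lucas's theorem, $\binom{y}{p^d}$ is congruent modulo $p$ to the base-$p$ digit of $y$ in place $p^d$. So, over $\mathbb F_p$,

$$\prod_{d\ge0:\;p^d<q}\Big(1-\binom{v\cdot x}{p^d}^{p-1}\Big)$$

is the indicator that $q$ divides $v\cdot x$, and it has degree at most $q-1$.

Multiply these $r$ polynomials and make the product multilinear. The result is nonzero at $x=0$ and has some degree $D\le r(q-1)$. Pick a monomial of degree $D$. However the other $s-D$ variables are fixed, this monomial survives, so some setting of its $D$ variables gives a nonzero value. At least $2^{s-D}$ points are thus solutions. ∎

Balance can be arranged by doubling.

**Lemma 2** *For every tournament on $m$ vertices, there is a regular tournament on $2m+1$ vertices containing two disjoint copies of it.*

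**Proof.** Take vertices $(i,0)$ and $(i,1)$ for each $i$, and one more vertex $\infty$. For each arc $i\to j$ and each $c\in\{0,1\}$, include $(i,c)\to(j,c)$ and $(j,c)\to(i,1-c)$. For each $i$, include $(i,0)\to(i,1)\to\infty\to(i,0)$. Every pair receives one arc, and every out-degree is $m$. ∎

Let $R_q$ be the guessing learner that predicts 0 if the number of positive labels in its list is divisible by $q$, and 1 otherwise. It is insensitive to example order. Up to exchanging its two outputs, $R_2$ is the parity rule that Kearns and Ron [8] use against leave-one-out.

**Theorem 3** *For every odd $s\ge33$, there are a prime power $q\le L(s)^C$ and a balanced schedule with $n=s$, whose lists contain each index at most $q$ times, such that $R_q$ on the coin problem satisfies*

$$\bar e_S=\tfrac12\ \text{ always},\qquad Pr[\hat e_S=0]\ge2^{-L(s)^C}.$$

**Proof.** Take $M,q,r$ from Theorem 2 with size $m=(s-1)/2$. By property 2, the arcs $i\to j$ with $i\ne j$ and $M_{ij}\not\equiv0$ extend to a tournament. Apply Lemma 2 to it.

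Let $M^*$ be block diagonal, with a block $M$ for each of the two copies and the entry 1 for $\infty$. Its rank is $2r+1$. Its off-diagonal entries vanish modulo $q$ except on arcs of the regular tournament.

For each arc $i\to j$, put $j$ in $T_i$ exactly $c$ times, where $c\in\{1,\dots,q\}$ and $c\equiv M^*_{ij}\pmod q$. This schedule is balanced. If $M^*x\equiv0$, the number of positive labels in $T_i$ is congruent to

$$\sum_{j\ne i}M^*_{ij}x_j\equiv-M^*_{ii}x_i\pmod q .$$

By property 1, this is zero exactly when $x_i=0$. So all $s$ guesses are right. By Lemma 1, this happens with probability at least $2^{-(2r+1)q}$. ∎

This bears on the remark in [2] about higher moments. For $t=L(s)^C$, Theorem 3 gives

$$\big(E|\hat e_S-\bar e_S|^t\big)^{1/t}\ge\tfrac14 .$$

For $s$ fresh examples, the same quantity lies between $1/(2\sqrt s)$ and $\sqrt t/(2\sqrt s)$ by Khintchine's inequality. The ratio is $s^{1/2-o(1)}$, and on this problem it could never exceed $\sqrt s$. Thus the property behind the variance guarantee allows almost the largest possible loss in a moment of order $s^{o(1)}$.

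Theorem 3 uses repeats, and it concerns the most extreme discrepancy. If the learner may use the order of its examples, repeats are unnecessary. The failure then also appears at a fixed number of standard deviations, with a probability that does not tend to zero as $s$ grows.

**Theorem 4** *For every integer $\lambda\ge16$ and odd $s>800\lambda^2$, there are a simple balanced schedule with $n=s+O(\log\lambda)$ and an order-sensitive guessing learner such that, on the coin problem,*

$$Pr\big[\hat e_S\le\bar e_S-\lambda/\sqrt s\,\big]\ge2^{-L(\lambda)^C}.$$

**Proof.** Take $M,q,r$ from Theorem 2 with size $m=400\lambda^2$. Let $b$ be the largest odd integer with $mb\le(s-1)/2$. Then $b\ge1$ and $3mb\ge m(b+2)\ge s/2$.

*The schedule.* Among $(s-1)/2$ vertices, choose disjoint *blocks* $1,\dots,m$, each of size $b$. Whenever $u\ne v$ and $M_{uv}\not\equiv0$, include all arcs from block $u$ to block $v$. Extend this to a tournament and apply Lemma 2, keeping the blocks in the first copy only. The *role* of a vertex is its block number, or 0 if it lies in no block.

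Let $d=\lceil\log_2(m+1)\rceil$, and add $d$ ordered pairs of training-only examples. If $i$ has role $u$, its list $T_i$ has three parts:

1. the $d$ pairs, with the $k$th pair reversed exactly when the $k$th binary digit of $u$ is 1;
2. if $u\ge1$, the blocks $v\ne u$ with $M_{uv}\not\equiv0$, in increasing order of $v$;
3. the remaining out-neighbors of $i$.

This schedule is simple and balanced, and all its lists have the same length.

*The learner.* It reads the first label of each of the first $d$ pairs as the binary digits of a number $u$. If $u\notin\{1,\dots,m\}$, or if the list has the wrong length, it predicts 0. Otherwise it parses the list according to role $u$ and finds the majority label $y_v$ of each block in part 2. It predicts 0 if $\sum_{v\ne u}M_{uv}y_v\equiv0\pmod q$, and 1 otherwise.

*The bad event.* Let $y\in\{0,1\}^m$ be the vector of block majorities. Let $D_u$ be the absolute difference between the numbers of ones and zeros in block $u$. Complementing a block flips $y_u$ and preserves $D_u$, so $y$ is uniform and independent of $(D_1,\dots,D_m)$. The following four events are therefore independent.

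* Every training-only pair has labels $(0,1)$. This has probability $4^{-d}$.
* $My\equiv0\pmod q$. This has probability at least $2^{-rq}$, by Lemma 1.
* At most half of the test examples of role 0 are positive. This has probability at least $1/2$.
* $\sum_uD_u\ge m\sqrt b/4$. This has probability at least $1/2$.

To check the last bound, note that $E[D_u^2]=b$ and $E[D_u^4]\le3b^2$. Hölder's inequality gives $E[D_u]\ge\sqrt{b/3}>0.55\sqrt b$. The sum has variance at most $mb$, so by Chebyshev's inequality the event fails with probability at most $1/(0.09m)<1/2$.

Suppose all four events occur. The learner then reads every role correctly. As in Theorem 3, it predicts $y_u$ throughout block $u$, where it makes $(b-D_u)/2$ mistakes. It errs on at most half of the examples of role 0. Hence

$$\bar e_S-\hat e_S\ge\frac1{2s}\sum_uD_u\ge\frac{\sqrt{m\cdot mb}}{8s}\ge\frac{\sqrt{400\lambda^2s/6}}{8s}\ge\frac{\lambda}{\sqrt s}.$$

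The probability is at least $2^{-(rq+2d+2)}$, and $rq+2d+2\le L(\lambda)^{O(1)}$. ∎

## 5 LONGER CYCLES

It is natural to try to recover the Hoeffding bounds by forbidding more cycles. This section records two simpler facts about that remedy. The first shows that no fixed cycle length is enough, even for the parity rule without repeats. Digraphs with no short cycles and binary rank $o(s)$ were first given, to our knowledge, by Gadouleau and Riis [6]. For $\ell=2$ the rank below has the same order as in [5].

**Theorem 5** *Let $k,\ell\ge2$ and $n=s=k^\ell$. There is a simple schedule with no cycle of length at most $\ell$ such that, on the coin problem, the errors $\hat e_i$ of any guessing learner are $\ell$-wise independent fair bits, while $R_2$ satisfies*

$$Pr[\hat e_S=0]\ge2^{-\ell s^{1-1/\ell}}.$$

**Proof.** Work over $\mathbb F_2$. Let $J$ be the $k\times k$ all-ones matrix, and let $G(a,a')=1$ exactly when $a<a'$. Put $M_1=J$ and $M_\ell=G\otimes M_{\ell-1}+J\otimes I$. By induction, $M_\ell$ has unit diagonal and rank at most $\ell k^{\ell-1}$. Let its off-diagonal ones be the arcs of the schedule. All guesses of $R_2$ are right when $M_\ell x=0$, which gives the probability bound.

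An arc $(a,u)\to(a',u')$ either has $a<a'$ and $u\to u'$ in the previous digraph, or has $a>a'$ and $u=u'$. A cycle needs both kinds. Its arcs of the first kind trace a closed walk in the previous digraph, so by induction there are at least $\ell$ of them. The cycle therefore has length at least $\ell+1$.

Consequently, any nonempty set of at most $\ell$ indices contains an $i$ that is absent from the lists of the others. Given all examples except $x_i$, the other errors are fixed and $\hat e_i$ is a fair bit. Independence follows by induction. ∎

Taking $k=\ell^2$ gives a perfect score with probability $e^{-o(s)}$, on a schedule whose cycles all have length $\Omega(\ln s/\ln\ln s)$. This length is nearly the limit. Seymour's theorem on fractional cycle packing [15] implies that a digraph on $\nu\ge16$ vertices with no cycle shorter than $g$ can be made acyclic by deleting $O((\nu/g)\ln\nu\ln\ln\nu)$ vertices.

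**Theorem 6** *For a sufficiently large constant $C$, suppose that $s\ge16$ and that a schedule has no cycle shorter than $C\ln s\ln\ln s$. Then for every learning problem, learner and $a>0$, both $Pr[\hat e_S>\bar e_S+a]$ and $Pr[\hat e_S<\bar e_S-a]$ are at most $e^{-a^2s/2}$.*

**Proof.** Take any nonnegative vertex weights $w_i$ summing to 1. Replace vertex $i$ by $\lceil sw_i\rceil$ nonadjacent copies, each inheriting its arcs. The result has at most $2s$ vertices and no shorter cycles, so deleting at most $s/2$ vertices makes it acyclic. The original vertices with a surviving copy form an acyclic set of weight at least $1/2$.

By the minimax theorem, there is a random acyclic set $I$, independent of the data, that contains each vertex with probability at least $1/2$. Discarding vertices at random makes each probability exactly $1/2$.

For a fixed acyclic $I$, condition on the examples outside $I$ and reveal the others so that each comes after its out-neighbors. The $Y_i$ with $i\in I$ are then martingale differences, each conditionally confined to an interval of length 1. As in [2, 9], this gives $E[\exp(\theta\sum_{i\in I}Y_i)]\le e^{\theta^2s/8}$ for all real $\theta$.

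Since $\sum_iY_i=2E_I\big[\sum_{i\in I}Y_i\big]$, Jensen's inequality gives $E[\exp(\theta\sum_iY_i)]\le e^{\theta^2s/2}$. Apply Markov's inequality with $\theta=\pm a$. ∎

## 6 RELATED WORK, FUTURE WORK, AND CONCLUSIONS

The sufficiency half of Theorem 1 is the argument of [2], applied one pair at a time. Recent work on the limits of cross-validation has concentrated on the mean squared error of the $k$-fold procedure. Nachum, Urbanke and Weinberger [11, 12] give minimax lower bounds, and [17, 18] give sharp worst-case variance factors. In our setting the variance is already as good as that of a fresh test set, and the question is what this implies for the tails.

On the coin problem, getting a perfect score is a form of Riis's guessing game on a digraph [14, 6], which is closely related to index coding [1]. Lubetzky and Stav [10] used Frankl–Wilson graphs to separate nonlinear from linear index codes. Gopalan [7] explains these graphs through pairs of polynomials modulo prime powers, which is the view we take of $A$ and $B$. Those graphs are undirected, so each edge is a cycle of length two and the variance guarantee fails. The new step here is formula (3), which removes all such cycles while keeping the rank subpolynomial.

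The $\sqrt s$ bound for fooling-set matrices over fields is due to Dietzfelbinger, Hromkovič and Schnitger [3]. Friesen, Hamed, Lee and Theis [5] attain $(1+o(1))\sqrt s$ in positive characteristic. Shigeta and Amano [16] attain $s^{1/2+o(1)}$ with real 0/1 matrices, using order comparisons between coordinates, as our $U$ does. We know of no earlier construction that goes below $\sqrt s$ over a ring, or by a nonlinear strategy on a tournament. Theorem 2 gives a tournament with an index code of $s^{o(1)}$ bits: broadcast the $r$ residues $v\cdot x$ from the proof of Lemma 1. A scalar linear code for a tournament, over any field, needs at least $\sqrt s$ symbols [1, 3].

Our examples are worst cases, and they improve on the exponent $\sqrt s$ only for very large $s$. Some balanced schedules behave well. If each hypothesis trains on the preceding $(s-1)/2$ examples around a circle, then every window of $(s+1)/2$ consecutive examples is acyclic. Averaging over windows with Jensen's inequality gives the Hoeffding bounds of a hold-out of that size.

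Two questions remain open. First, the largest probability of a perfect score on the coin problem, over one-way schedules and guessing learners, lies between $2^{-L(s)^C}$ and the bound $1/s$ from (2). It is therefore $2^{-s^{o(1)}}$, but we do not know whether it decays only polynomially. Second, Theorem 3 uses repeats and Theorem 4 uses example order. With neither, we obtain only $2^{-2\sqrt s}$, from Theorem 5. A stretched-exponential bound may still hold for order-insensitive learners on simple one-way schedules.

In conclusion, the saving achieved by progressive validation is the largest that a schedule can have while keeping the variance guarantee. That guarantee is shared by every tournament. The Hoeffding guarantee is not, and on some tournaments it fails even with $s$ replaced by an arbitrarily small fixed power of $s$.
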